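# Testing mutual independence in any dimension with the sum of Kendall's taus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of pairwise rank correlations are used to test mutual independence of $m$ variables from $n$ observations, but their power is usually described in terms of pairwise signals. We measure an alternative by its distance from mutual independence itself: the Wasserstein distance per coordinate between its copula and the uniform law. For three classical notions of positive dependence, we determine the best separation rate that can be guaranteed in all dimensions. Under positive orthant dependence, the separation does not tend to zero. Under association it is of exact order $n^{-1/4}$, and under total positivity it is of exact order $n^{-1/2}$. The one-sided test that sums all pairwise Kendall's taus attains both rates, without tuning, smoothness or moment conditions, and with no relation between $m$ and $n$. The upper bounds rest on new covariance inequalities that survive truncation.

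## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random vector $\mathbf X=(X^{(1)},\dots,X^{(m)})$ with law $P$ and continuous marginal distribution functions $F_1,\dots,F_m$. We consider the hypothesis
$$H_0:\ X^{(1)},\dots,X^{(m)}\text{ are mutually independent},$$
where $m$ may be arbitrarily large compared with $n$. Leung and Drton (2018) obtained normal null limits for several sums of rank correlations. The simplest, proposed for detecting positive dependence, is
$$Z_\tau=\sum_{p<q}\tau^{(pq)},\qquad \tau^{(pq)}=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}\big(X_i^{(p)}-X_j^{(p)}\big)\operatorname{sgn}\big(X_i^{(q)}-X_j^{(q)}\big).$$
Such a statistic looks at two variables at a time, whereas $H_0$ concerns all of them. We ask how far from mutual independence a distribution can be and still escape detection.

Existing optimality results address a different question. Leung and Drton (2018) and Yao, Zhang and Shao (2018) treat the Euclidean norm of the pairwise signals under Gaussian equicorrelation. Han, Chen and Liu (2017) and Drton, Han and Shi (2020) treat the largest pairwise signal. More recently, Zhao, Wang and Feng (2026) study other norms, and Chakraborty and Das (2026) prove rate optimality over dense Gaussian alternatives. In each case the alternative is quantified through its bivariate margins.

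Distances between joint laws are studied in distribution testing. Sum statistics are nearly optimal for testing uniformity of monotone distributions on the cube (Rubinfeld and Servedio, 2009; see Lee et al., 2026, for unknown orientations). The same holds for testing independence in high-temperature ferromagnetic Ising models (Daskalakis, Dikkala and Kamath, 2019). These results use total variation or Kullback–Leibler divergence, and the required sample size grows about linearly in $m$, or faster.

We use a transport distance $\Delta(P)$, the least average amount by which the marginal quantiles of an observation must be moved to make its coordinates independent. Our main results give the following rates.

| Class of alternatives | Minimax separation in $\Delta$, worst case over $m$ | Attained by |
|---|---|---|
| Positively orthant dependent | $1$ | |
| Associated | $n^{-1/4}$ | $Z_\tau$ |
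| Totally positive (MTP$_2$) | $n^{-1/2}$ | $Z_\tau$ |

Thus $O(\epsilon^{-4})$ observations suffice to detect every associated law with $\Delta\ge\epsilon$, whatever the dimension and whatever the order of its interactions. No test improves on this order in all dimensions.

It is classical that uncorrelated associated variables are independent, and Newman (1980) quantified this through the sum of the covariances. Bounds of that type concern the mean of the statistic. In high dimensions the mean can be dominated by events that never appear in the sample, so they give no guarantee of power. Our main task is to bound $\Delta$ by the part of the covariance that a sample does reveal.

Section 2 defines the classes and the distance. Section 3 bounds the lower tail of $Z_\tau$, and Section 4 derives the minimax rates. Section 5 is a short discussion. Longer proofs are in the appendices.

### 1.1. Notation

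Throughout, $m\ge2$ and $n\ge4$. The positive constants $c,C$ may change between occurrences. They are absolute, except in Section 4 and Appendix B, where they may depend on the level and the target power. "Increasing" means coordinatewise nondecreasing, and Lipschitz constants refer to $\|\cdot\|_1$. Coordinates of auxiliary vectors carry subscripts.

We write $\lambda$ for the uniform law on $[0,1]$. The Wasserstein distance $\mathcal W(\mu,\nu)$ is the infimum of $\mathbb E\|V-\tilde V\|_1$ over couplings of $V\sim\mu$ and $\tilde V\sim\nu$. Inside $\mathcal W$, a random vector stands for its law.

## 2. Positive dependence and distance from independence

We use three nested classes $\mathcal T_m\subset\mathcal A_m\subset\mathcal O_m$ of laws with continuous marginals.

- $P\in\mathcal O_m$ is *positively orthant dependent*: $P(\mathbf X\le x)\ge\prod_pF_p(x_p)$ and $P(\mathbf X>x)\ge\prod_p(1-F_p(x_p))$ for all $x$.
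- $P\in\mathcal A_m$ is *associated*: $\operatorname{Cov}[a(\mathbf X),b(\mathbf X)]\ge0$ for all bounded increasing $a,b$.
- $P\in\mathcal T_m$ is MTP$_2$: it has a density with $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$.

The last two notions are defined in the same way for discrete laws. We use the following facts. Independent variables are associated, and association is preserved by increasing maps, by changing all signs, and by joining independent vectors (Esary, Proschan and Walkup, 1967). MTP$_2$ implies association (Fortuin, Kasteleyn and Ginibre, 1971; Karlin and Rinott, 1980).

**Example 2.1.** Every increasing function of independent inputs is associated. This covers linear processes with nonnegative coefficients, monotone structural equation models, and monotone factor models with any number of independent factors. Gaussian vectors with nonnegative correlations are also associated (Pitt, 1982). Such laws need not be MTP$_2$.

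Our measure of dependence is
$$\Delta(P)=\frac1m\,\mathcal W\Big(\big(F_1(X^{(1)}),\dots,F_m(X^{(m)})\big),\ \lambda^m\Big).$$
It is the $\bar\rho$ distance of Gray, Neuhoff and Shields (1975), applied to the copula, and it vanishes exactly under $H_0$. By Kantorovich duality, $m\Delta(P)$ is the largest error made by assuming independence when computing the mean of a 1-Lipschitz function of all $m$ marginal quantiles.

We also use the Hamming version $\Delta_H(P)$. This is the least expected fraction of coordinates in which $\mathbf X$ differs from a coupled vector with independent coordinates and the same marginals. Clearly $\Delta\le\Delta_H\le1$.

**Example 2.2.** If the variables form $m/2$ pairs of identical copies, the function $\sum_{\text{pairs}}|u_p-u_q|$ shows that $\Delta\ge1/6$. So $\Delta$ can be large when only a vanishing fraction of the pairs is dependent.

**Example 2.3.** Let $\mathbf X$ be uniform on $(1,2)^m$ with probability $\delta$, and uniform on $(0,1)^m$ otherwise. This law is MTP$_2$, and $\mathbb EZ_\tau/m=(m-1)\delta(1-\delta)$. If $1/m\ll\delta\ll1/n$, this mean diverges, yet with high probability the sample is drawn entirely from a product law. A large mean therefore does not imply power.

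## 3. The test statistic under dependence

The following theorem shows that $Z_\tau/m$ is unlikely to fall much below a function of the distance from independence. Recall that a vector is *negatively associated* if increasing functions of disjoint sets of its coordinates have nonpositive covariance.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $m$ and $n$:*

1. *If $P\in\mathcal A_m$, then $\mathbb E\big(c\,\Delta(P)^2-Z_\tau/m\big)_+\le C/\sqrt n$.*
2. *If $P\in\mathcal T_m$, then $\mathbb E\big(\Delta_H(P)-Z_\tau/m\big)_+\le C/\sqrt n$.*
3. *If $P$ is negatively associated, then (1) holds with $-Z_\tau$ in place of $Z_\tau$.*

We state three lemmas and deduce (1) and (2) from them. The lemmas and part (3) are proved in Appendix A.

We use the following bound twice. If $H$ is a U-statistic of degree two with kernel $g$, based on $k$ observations, then $\operatorname{Var}H\le2\mathbb Eg^2/k$ (Hoeffding, 1948). Since $(x-u)_+\le x^2/(4u)$,
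$$\mathbb E(\mathbb EH-H-u)_+\le\frac{\mathbb Eg^2}{2ku},\qquad u>0.\tag{3.1}$$

For a random vector $V$ in $[0,1]^m$ with independent copy $V'$, put
$$d(V)=\frac1m\Big\{\mathcal W(V,\lambda^m)-\sum_q\mathcal W(V_q,\lambda)\Big\}\in[0,1],$$
$$M=\sum_p(V_p-V_p'),\qquad Q=\sum_p(V_p-V'_p)^2,\qquad e(L)=\mathbb E\Big[\Big(\frac{M^2}m\wedge L\Big)-\frac Qm\Big].$$
Then $e(\infty)=\frac2m\sum_{p\ne q}\operatorname{Cov}[V_p,V_q]$, and $e(L)$ discounts the rare events on which $M$ is very large. The key inequality says that a truncation level independent of $m$ retains control of the joint law.

**Lemma 3.2.** *If $V$ is associated, then for every $L\ge4$,*
$$e(L)\ge-C/L^3\qquad\text{and}\qquad e(L)\ge c\,d(V)^2-C/L.$$

For $k\ge2$ vectors in $[0,1]^m$, let $\hat S=m^{-1}\sum_{p\ne q}\hat c_{pq}$, where $\hat c_{pq}$ is their empirical covariance with divisor $k$.

**Lemma 3.3.** *For $k$ independent copies of an associated $V$,*
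$$\mathbb E\big(c\,d(V)^2-\hat S\big)_+\le C/\sqrt k.$$

Under total positivity, the square can be removed.

**Lemma 3.4.** *Let $P\in\mathcal T_m$, $s_p=\operatorname{sgn}(X_1^{(p)}-X_2^{(p)})$ and $Y_L=\big(m^{-1}(\sum_ps_p)^2\big)\wedge L$. For $L\ge8$,*
$$\mathbb EY_L\ge1+2\Delta_H(P)+\frac{\mathbb EY_L^2}{4L}-\frac CL.$$

*Proof of Theorem 3.1(1).* Split the observations into sets $I$ and $J$ of sizes $k=\lfloor n/2\rfloor$ and $l=n-k$. For $i\in I$ and $j\in J$, let $s_{ijp}=\operatorname{sgn}(X_i^{(p)}-X_j^{(p)})$. Let $\bar s_p$ be its average over $I\times J$, and let $\hat F_p$ be the empirical distribution function of coordinate $p$ in $J$.

Let $\hat S_i$ be the statistic $\hat S$ computed from the vectors $((1+s_{ijp})/2)_p$, $j\in J$. Let $\hat S_0$ be the same statistic computed from $(\hat F_p(X_i^{(p)}))_p$, $i\in I$. The within–between decomposition of a covariance gives
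$$\frac1{mkl}\sum_{i\in I,\,j\in J}\ \sum_{p\ne q}s_{ijp}s_{ijq}=\frac4k\sum_{i\in I}\hat S_i+4\hat S_0+\frac1m\sum_{p\ne q}\bar s_p\bar s_q.\tag{3.2}$$

Given $\mathbf X_i$, the vectors defining $\hat S_i$ are i.i.d. and associated. Lemma 3.3 yields $\mathbb E(-\hat S_i)_+\le C/\sqrt n$. The last term in (3.2) is at least $-m^{-1}\sum_p\bar s_p^2$, and $\mathbb E\bar s_p^2\le1/k$.

Given the observations in $J$, the vectors defining $\hat S_0$ are independent copies of the associated vector $V=(\hat F_p(X^{(p)}))_p$. Put $r=m^{-1}\sum_p\int|\hat F_p-F_p|\,dF_p$, so that $\mathbb Er^2\le1/(4l)$. The triangle inequality gives $d(V)\ge\Delta(P)-2r$, and hence $d(V)^2\ge\Delta(P)^2/2-4r^2$. Applying Lemma 3.3 conditionally, we get $\mathbb E(c\Delta(P)^2-\hat S_0)_+\le C/\sqrt n$.

Thus the asserted bound holds for the left side of (3.2). Its average over all splits is $2Z_\tau/m$, and convexity of $x\mapsto x_+$ completes the proof. ∎

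*Proof of Theorem 3.1(2).* The statistic $1+2Z_\tau/m$ is at least the U-statistic with kernel $Y_L$. By Lemma 3.4 and (3.1) with $u=\mathbb EY_L^2/(4L)$,
$$\mathbb E\big(2\Delta_H(P)-2Z_\tau/m\big)_+\le C/L+2L/n.$$
Take $L=8\vee\sqrt n$. ∎

## 4. Power and rate-optimality

Fix $0<\alpha<\beta<1$. Under $H_0$, the law of $Z_\tau$ does not depend on the marginals. Let $\phi_\alpha(Z_\tau)$ reject when $Z_\tau$ exceeds its null $(1-\alpha)$-quantile.

**Theorem 4.1.** *There is $C=C(\alpha,\beta)$ such that, for all $m$ and $n$, the test $\phi_\alpha(Z_\tau)$ has power at least $\beta$ against*

1. *every $P\in\mathcal A_m$ with $\Delta(P)\ge Cn^{-1/4}$;*
2. *every $P\in\mathcal T_m$ with $\Delta_H(P)\ge Cn^{-1/2}$.*

*Proof.* Under $H_0$, the $\tau^{(pq)}$ are centered and pairwise independent, with variance $2(2n+5)/(9n(n-1))$ (Leung and Drton, 2018, Lemma 2.1 and Section 3.1). Hence $\operatorname{Var}Z_\tau\le m^2/n$, and the critical value is at most $m/\sqrt{\alpha n}$. By Theorem 3.1 and Markov's inequality, with probability at least $\beta$,
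$$\frac{Z_\tau}m\ge c\,\Delta(P)^2-\frac{C}{(1-\beta)\sqrt n}\tag{4.1}$$
for $P\in\mathcal A_m$. For $P\in\mathcal T_m$, the same holds with $\Delta_H$ in place of $c\Delta^2$. ∎

The proof applies equally to the normal critical value used by Leung and Drton.

### 4.1. Lower bounds

For a class $\mathcal P$, let $\epsilon_n(\mathcal P)$ be the infimum of all $\epsilon$ for which some level $\alpha$ test has power at least $\beta$ throughout $\{P\in\mathcal P:\Delta(P)\ge\epsilon\}$. The test need not be based on ranks or on pairs.

**Theorem 4.2.** *There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that:*

1. *$\epsilon_n(\mathcal A_m)\ge c\,n^{-1/4}$ if $m\ge C^n$;*
2. *$\epsilon_n(\mathcal A_m)\ge c\,n^{-1/4}(\log mn)^{-1/2}$ if $m\ge C\log n$;*
3. *$\epsilon_n(\mathcal O_m)\ge1/30$ if $m\ge C^n$;*
4. *$\epsilon_n(\mathcal T_m)\ge c\,n^{-1/2}$ for all $m$.*

**Corollary 4.3.** *As $n\to\infty$,*
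$$\sup_m\epsilon_n(\mathcal O_m)\asymp1,\qquad\sup_m\epsilon_n(\mathcal A_m)\asymp n^{-1/4},\qquad\epsilon_n(\mathcal T_m)\asymp n^{-1/2}\ \text{ uniformly in }m.$$

Part (2) shows that the exponent $1/4$ is not an effect of enormous dimensions. It is the minimax exponent whenever $C\log n\le m\le n^{O(1)}$, and in particular when $m/n\to\gamma\in(0,\infty)$.

The proof is in Appendix B. For associated laws, it hides a random code in oscillations of the conditional densities at scale $h$. This puts the law at distance of order $h$ from independence. A monotone trend of size $h$ then restores association. Essentially only the trend can be detected, and it contributes covariances of order $h^2$. These remain invisible until $h^2$ reaches $n^{-1/2}$.

## 5. Discussion

Under association, the sum of Kendall's taus tests the entire joint distribution, at the best rate available uniformly in the dimension. Inequality (4.1) also makes a small observed value informative, since it gives an upper confidence bound for $\Delta(P)$ that is valid for every $m$. By Theorem 3.1(3), the two-sided test extends the $n^{-1/4}$ guarantee to negatively associated laws.

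Two questions remain open. For $m$ polynomial in $n$, the bounds for associated laws differ by a factor $\sqrt{\log n}$, and we do not know which is sharp. We also have no matching lower bound under negative association. The constants have not been optimized.

## Appendix A. Proofs for Section 3

### Proof of Lemma 3.2

Making a Lipschitz function monotone by adding the sum of the coordinates is the device of Newman (1980). The usual argument applies it once for each coordinate, which is ill-suited to truncation at a level independent of $m$. We instead treat all coordinates together, in a single product of two random functions of size at most about $\sqrt m$. The random signs that achieve this are in the spirit of Pisier's inequality and of Ivanisvili, van Handel and Volberg (2020).

Fix $h\in(0,1/2]$ and a 1-Lipschitz function $\varphi$ on $\mathbb R^m$. For $\eta\in[0,1]$, take the following objects, independent of each other and of $(V,V')$:

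- a set $B\subset\{1,\dots,m\}$ containing each index independently with probability $\eta$;
- a vector $U\sim\lambda^m$;
- a vector $G$ with i.i.d. coordinates of density $e^{-|z|/h}/(2h)$, with signs $\sigma_q=\operatorname{sgn}G_q$.

Put $\bar\varphi(y)=\mathbb E\varphi(y+G)$. Then
$$|\bar\varphi-\varphi|\le hm,\qquad|\partial_q\bar\varphi|\le1,\qquad\partial_q\bar\varphi(y)=h^{-1}\mathbb E[\sigma_q\varphi(y+G)].\tag{A.1}$$
Let $y(v)$ be $v$ with $v_q$ replaced by $U_q$ for $q\in B$, and define
$$f(v)=\varphi(y(v)+G)-\bar\varphi(y(v)),\qquad g(v)=\sum_{q\in B}\sigma_q1\{v_q>U_q\}.$$
The function $f$ is 2-Lipschitz and depends only on the coordinates outside $B$. Both $f$ and $g$ have mean zero over $G$.

Write $\delta f=f(V)-f(V')$, and likewise for other functions. Let $\mathbb E'$ denote expectation given $(V,V')$, and for $0<\eta<1$ set
$$\Gamma_\eta=\frac{\mathbb E'[\delta f\,\delta g]}{2\eta(1-\eta)}.$$

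*Step 1: interpolation.* Let $\Phi(\eta)=\mathbb E\bar\varphi(y(V))$, and let $y^{q,t}$ be $y(V)$ with coordinate $q$ set to $t$. Differentiating the polynomial $\Phi$ gives
$$-\Phi'(\eta)=\sum_q\mathbb E\big[\bar\varphi(y^{q,V_q})-\bar\varphi(y^{q,U_q})\big]=\sum_q\int_0^1\mathbb E\big[\partial_q\bar\varphi(y^{q,t})\big(1\{V_q>t\}-(1-t)\big)\big]dt.$$
In particular, $|\Phi'|\le m$.

Replacing $1-t$ by $1\{V_q'>t\}$ changes the $q$-th term by at most $\int_0^1|\mathbb P(V_q>t)-(1-t)|\,dt=\mathcal W(V_q,\lambda)$. After this replacement, write the integral over $t$ as an expectation over $U_q$, given $q\in B$. The sum becomes
$$\frac1\eta\mathbb E\sum_{q\in B}\partial_q\bar\varphi(y(V))\big(1\{V_q>U_q\}-1\{V'_q>U_q\}\big)=\frac{\mathbb E[f(V)\,\delta g]}{\eta h}=\frac{1-\eta}h\,\mathbb E\Gamma_\eta.$$
Here we used (A.1), and then exchanged $V$ and $V'$. Integrating over $\eta\in[h,1-h]$, and using $|\Phi'|\le m$ elsewhere, we obtain
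$$\mathbb E\varphi(V)-\mathbb E\varphi(U)\le\sum_q\mathcal W(V_q,\lambda)+4hm+\frac1h\sup_{h\le\eta\le1-h}(\mathbb E\Gamma_\eta)_+.\tag{A.2}$$
This step does not use association.

*Step 2: truncation.* Suppose $L^{-1/2}\le h\le\theta:=\eta\wedge(1-\eta)$. We claim that
$$\mathbb E\Gamma_\eta/m\le e(L)+C\theta^{-4}L^{-3}.\tag{A.3}$$
For fixed $(B,U,G)$, the functions
$$a(v)=\frac1{1-\eta}\Big\{\sum_{p\notin B}v_p+\frac{f(v)}2\Big\},\qquad b(v)=\frac1\eta\sum_{q\in B}(1-\sigma_q)1\{v_q>U_q\}$$
are increasing. Let $[x]_t$ denote $x$ clipped to $[-t,t]$. Then $[\delta a]_t$ and $[\delta b]_t$ are increasing functions of the associated vector $(V,-V')$. They have mean zero by antisymmetry. Therefore
$$\mathbb E\big[[\delta a]_t[\delta b]_t\big]\ge0,\qquad0<t\le\infty.\tag{A.4}$$
In the unclipped product, the two terms containing exactly one of $\delta f,\delta g$ vanish on averaging over $G$. Averaging the other terms gives
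$$\mathbb E'[\delta a\,\delta b]=M^2-Q-\Gamma_\eta.\tag{A.5}$$
If $m\le L$, then $M^2/m\le L$, and (A.3) follows by taking $t=\infty$. So assume $m>L$, which implies $\theta m\ge1$.

Let $\|\cdot\|_8$ denote the $L^8$ norm under $\mathbb E'$. Revealing $G_1,\dots,G_m$ in turn writes $f(v)$ as a sum of martingale differences bounded by $|G_p|+h$. Burkholder's inequality gives $\|\delta f\|_8\le Ch\sqrt m$. Since $\mathbb E'(\delta g)^2\le m$ and $h\le\theta$, it follows that $|\Gamma_\eta|\le C_1m$ for an absolute $C_1$. Thus (A.3) is trivial for bounded $L$, and we may assume $L\ge2(1+C_1)$.

The variables $(1-\eta)(\delta a-M)-\delta f/2$ and $\eta(\delta b-M)$ are sums of independent, centered, bounded terms under $\mathbb E'$. Their variances are at most $(1-\eta)m$ and $4\eta m$. Rosenthal's inequality gives
$$\|\delta a-\delta b\|_8\le\|\delta a-M\|_8+\|\delta b-M\|_8\le C\sqrt{m/\theta}.$$

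For real $x,z$,
$$[x]_t[z]_t\le(xz\wedge t^2)+(x-z)^8/t^6.$$
This is clear if $xz\ge0$ or if nothing is clipped. Otherwise the left side is negative, and $|x-z|>t$ makes the last term at least $|xz|$.

Take $t^2=Lm/2$. By (A.4), (A.5) and Jensen's inequality under $\mathbb E'$,
$$0\le\mathbb E\big[(M^2-Q-\Gamma_\eta)\wedge t^2\big]+Cm\,\theta^{-4}L^{-3}.$$
Because $t^2+Q+\Gamma_\eta\le Lm$, the quantity in brackets is at most $(M^2\wedge Lm)-Q-\Gamma_\eta$. This proves (A.3).

*Step 3: conclusion.* Taking $\varphi=0$ and $h=\eta=1/2$ in (A.3) gives the first assertion.

For $L^{-1/2}\le h\le\theta$ we have $\theta^{-4}L^{-3}\le h^2$. Hence (A.2), (A.3) and Kantorovich duality give
$$d(V)\le C_2h+e(L)/h,\qquad L^{-1/2}\le h\le1/2,$$
with an absolute $C_2\ge4$. If $h=d(V)/(2C_2)$ lies in this range, then $e(L)\ge d(V)^2/(4C_2)$. Otherwise $d(V)^2\le4C_2^2/L$, and the second assertion follows from the first. ∎

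### Proof of Lemma 3.3

Since $\hat S\ge-1$, we may assume $k\ge16$. Put $L=\sqrt k$ and $Y=M^2/m$. Let $H$ be the U-statistic with kernel $(Y\wedge L)-Q/m$. Then $\mathbb EH=e(L)$ and $\hat S\ge\frac{k-1}{2k}H$.

We have $e(K)\ge-1$ for all $K\ge0$, and $e(K)\ge-C/K^3$ for $K\ge4$. Therefore
$$\mathbb E(Y\wedge L)^2=2\int_0^L\{e(L)-e(K)\}\,dK\le2Le(L)+C.$$
With $u=|e(L)|/2+1/L$, the kernel thus has second moment at most $CLu$. By (3.1),
$$\mathbb E(e(L)-u-H)_+\le CL/k=C/L.$$
The two assertions of Lemma 3.2 give $e(L)-u\ge c\,d(V)^2-C/L$. The lemma follows because $\frac14\le\frac{k-1}{2k}\le\frac12$. ∎

### Proof of Lemma 3.4

Steps 1 and 2 combine duplicate variables (Lebowitz, 1974), the sequential coupling of Marton (1986), and Newman's device. The link between Kendall's tau and bivariate total positivity goes back to Nelsen (1992). Step 3 is a variant of coordinate pinning (see Chen and Eldan, 2022) that pins opposite signs in pairs.

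*Step 1: reduction to signs.* Condition on $\mathcal G=(\mathbf X_1\wedge\mathbf X_2,\mathbf X_1\vee\mathbf X_2)$. Let $x^s$ take the larger value in coordinate $p$ if $s_p=1$, and the smaller value otherwise. If $f$ is the density of $P$, the conditional law of $s$ is $\nu(s)\propto f(x^s)f(x^{-s})$. It is MTP$_2$ and invariant under $s\mapsto-s$.

For a finite measure $\nu$ on $\{\pm1\}^m$, let
$$A(\nu)=\sum_q\sum_{u\in\{\pm1\}^{q-1}}\big|\nu(s_{<q}=u,s_q=1)-\nu(s_{<q}=u,s_q=-1)\big|.$$
This functional is homogeneous and subadditive, and is at most $m$ times the mass of $\nu$.

The vectors $(X_1^{(<q)},X_1^{(q)})$ and $(X_1^{(<q)},X_2^{(q)})$ are the same function of $(\mathcal G,s_{<q},s_q)$ and $(\mathcal G,s_{<q},-s_q)$, respectively. Their total variation distance $b_q$ is therefore at most the expected $q$-th term of $A(\nu)$.

Now generate $\mathbf X$ one coordinate at a time. At step $q$, maximally couple the conditional law of $X^{(q)}$ with its marginal law. The second vector so produced has independent coordinates, and disagrees with $\mathbf X$ at $q$ with probability $b_q$. Hence
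$$m\Delta_H(P)\le\mathbb EA(\nu).\tag{A.6}$$

*Step 2: an untruncated bound.* In this proof, let $M=\sum_ps_p$. Consider any associated law $\nu'$ on the cube, with mean vector $\mu$.

The $q$-th term of $A(\nu')$ equals $\mathbb E_{\nu'}[s_qg(s_{<q})]$ for some $\pm1$-valued $g$. Since $\sum_{p<q}s_p-g$ is increasing, this is at most $\sum_{p<q}\operatorname{Cov}_{\nu'}[s_p,s_q]+|\mu_q|$. Summing over $q$ gives
$$2A(\nu')\le\mathbb E_{\nu'}M^2-m+3\|\mu\|_1.\tag{A.7}$$

*Step 3: balanced pinning.* Fix $\mathcal G$ and draw $s\sim\nu$. At stage $j=0,1,\dots$ there are $r=m-2j$ free coordinates, whose sum is $M$. Choose each ordered free pair $(p,p')$ with $s_p=1$, $s_{p'}=-1$ with probability $4/r^2$, and pin the chosen pair. There are $(r^2-M^2)/4$ such pairs. With the remaining probability $M^2/r^2$, stop.

Given $s$, the probability of completing $k$ stages is
$$w=\prod_{j<k}\Big(1-\frac{M^2}{(m-2j)^2}\Big)_+.$$
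Let $\pi_\omega$ be the probability of a history $\omega$ of chosen pairs. Its likelihood is constant over the compatible $s$. Thus the law $\nu_\omega$ of $s$ given $\omega$ is simply $\nu$ conditioned on the pinned values. It is MTP$_2$, hence associated. Let $\mu_\omega$ be its mean vector, which is zero for the empty history.

Let $E=\{s_p=1,s_{p'}=-1\}$. Both functions $(s_p+s_{p'})/2\pm1_E$ are increasing, so
$$|\operatorname{Cov}_\omega[1_E,s_q]|\le\tfrac12\operatorname{Cov}_\omega[s_p+s_{p'},s_q].$$
For the corresponding extension $\omega'$ of $\omega$, we have $\pi_{\omega'}(\mu_{\omega'}-\mu_\omega)=4\pi_\omega r^{-2}\operatorname{Cov}_\omega[1_E,s]$. Summing over $q$ and over the pairs gives
$$\sum_{\omega'}\pi_{\omega'}\|\mu_{\omega'}-\mu_\omega\|_1\le\frac{4(r-1)}{r^2}\pi_\omega\operatorname{Var}_\omega M\le4m\,\mathbb P(\text{stop at }\omega).$$
Summing over stages, the histories of length $k$ satisfy
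$$\sum_\omega\pi_\omega\nu_\omega=w\nu,\qquad\sum_\omega\pi_\omega\|\mu_\omega\|_1\le4m\,\mathbb E_\nu(1-w).$$
Apply (A.7) to each $\nu_\omega$, and the trivial bound to $A((1-w)\nu)$. With $Y=M^2/m$, this yields
$$1+2A(\nu)/m\le\mathbb E_\nu[wY+15(1-w)].\tag{A.8}$$

If $m>L$, take $k=\lceil m/L\rceil\le m/4$. Then $w\le e^{-Y/L}$ and $1-w\le8Y_L/L$. Since $Ye^{-Y/L}\le Y_L-Y_L^2/(2L)$, we obtain
$$1+2A(\nu)/m\le\mathbb E_\nu\Big[Y_L-\frac{Y_L^2}{2L}+\frac{120Y_L}L\Big].$$
If $m\le L$, then $Y_L=Y$. The same bound follows by averaging (A.8) for $k=0$ and $k=1$ with weights $1-m/L$ and $m/L$.

Finally, use $120y\le y^2/4+14400$, average over $\mathcal G$, and apply (A.6). ∎

### Proof of Theorem 3.1(3)

Negative association is preserved by increasing functions of disjoint blocks, by changing all signs, and by joining independent vectors (Joag-Dev and Proschan, 1983).

Let $V$ be negatively associated. In the proof of Lemma 3.2, replace $1-\sigma_q$ by $1+\sigma_q$ in $b$. As $a$ and $b$ use disjoint coordinates, $0\ge\mathbb E[\delta a\,\delta b]=me(\infty)+\mathbb E\Gamma_\eta$. Then (A.2), with $h=d(V)/8$, gives $-e(\infty)\ge d(V)^2/16$.

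The moment generating function of $M$ is at most that of the corresponding independent sum. Hence $\mathbb EM^4\le Cm^2$ and $\operatorname{Var}\hat S\le C/k$. So Lemma 3.3 holds for $-\hat S$.

In (3.2), the $\bar s_p$ are centered and nonpositively correlated. The last term is at most $(\sum_p\bar s_p)^2/m$, whose mean is at most $1/k$. The proof of part (1) now applies with signs reversed. ∎

## Appendix B. Proofs for Section 4

We use the standard mixture argument. Suppose a prior on $\mathcal P$ gives mass at least $1-\gamma$ to $\{\Delta\ge\epsilon\}$. Suppose also that the resulting law of the sample is within total variation $\gamma$ of $\lambda^{mn}$. Then every level $\alpha$ test has worst-case power at most $\alpha+2\gamma$. It suffices to achieve $\gamma=(\beta-\alpha)/3$.

Parts (1) and (2) of Theorem 4.2 share a construction. Let $h=1/K$, where $K\ge8$ is a multiple of 4, and put
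$$s(x)=\operatorname{sgn}(x-\tfrac12),\qquad\psi(x)=\sin(2\pi Kx)\,1\{\tfrac14\le x\le\tfrac34\}.$$
Let $\xi_p\in[-1,1]$ and $t_p\in[-2,2]$ be functions of a vector $N$ of independent latent variables. Given $N$, let the $X^{(p)}$ be independent, with densities on $[0,1]$ equal to
$$1+\xi_p\psi/4+ht_ps.\tag{B.1}$$
These densities take values in $[\frac12,\frac32]$. Set $\kappa=10^{-5}$.

**Lemma B.1.** *Suppose that $t_p\pm\xi_p$ are increasing in $N$ for each $p$. Then $P$ is associated. Suppose also that, for some finite $\mathcal C\subset[-1,1]^m$,*
$$\log|\mathcal C|\le\kappa m,\quad\mathbb P(\xi\notin\mathcal C)\le\kappa,\quad\mathbb E\|\xi\|_2^2\ge m/4,\quad\|\mathbb E\xi\|_1\le\kappa m.$$
*Then $\Delta(P)\ge h/(400\pi)$.*

*Proof.* The conditional distribution function of $X^{(p)}$ is
$$x+\frac{\xi_p}4\int_0^x\psi-ht_p\,(x\wedge(1-x)).$$
Since $\frac14|\int_0^x\psi|\le h(x\wedge(1-x))$, it decreases in $N$. The quantile transform therefore represents $\mathbf X$ as an increasing function of independent variables.

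Let $\varphi(x)=\max_{\zeta\in\mathcal C}\sum_p\zeta_p\psi(x_p)$, which is $2\pi K$-Lipschitz. As $\mathbb E[\psi(X^{(p)})\mid N]=\xi_p/16$, its mean under $P$ is at least $m/64-2\kappa m$. Under the product of the marginals, the sub-Gaussian maximal inequality bounds its mean by $\kappa m/16+\sqrt{2\kappa}\,m$. The difference exceeds $m/100$. Each $F_p^{-1}$ is 2-Lipschitz, so the bound on $\Delta$ follows. ∎

### Proof of Theorem 4.2(1)

We use a random local code, as in Goldreich (2000). Let $J=\lfloor\kappa m/2\rfloor$, and let $N$ consist of $2J$ uniform signs $W_a,\tilde W_b$. The prior chooses i.i.d. uniform pairs $(a_p,b_p)\in\{1,\dots,J\}^2$. Set
$$\xi_p=W_{a_p}\tilde W_{b_p},\qquad t_p=W_{a_p}+\tilde W_{b_p}.$$
Lemma B.1 applies to every choice of pairs, so $P\in\mathcal A_m$ and $\Delta(P)\ge ch$.

Condition on the latent signs $W_{ia},\tilde W_{ib}$ of all $n$ observations, and average over the prior. The $m$ columns of the data matrix are then i.i.d., with density on $[0,1]^n$
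$$D(x)=\frac1{J^2}\sum_{a,b}\prod_{i=1}^n\Big(1+\tfrac14W_{ia}\tilde W_{ib}\psi(x_i)+hW_{ia}s(x_i)+h\tilde W_{ib}s(x_i)\Big).$$
For nonempty $I\subset\{1,\dots,n\}$, let $u_I=J^{-1}\sum_a\prod_{i\in I}W_{ia}$. Define $\tilde u_I$ likewise, and put $v_I=u_I+\tilde u_I$. Expanding the product gives $D=1+\ell+R$, where
$$\ell(x)=\sum_{I\ne\emptyset}h^{|I|}v_I\prod_{i\in I}s(x_i).$$
The remainder $R$ has at most $4^n$ terms, each bounded by some $|u_I\tilde u_{I'}|$ with $I,I'$ nonempty. Both $\ell$ and $R$ integrate to zero.

Let $E$ be the event that all $|u_I|$ and $|\tilde u_I|$ are at most $J^{-2/5}$. By Chebyshev's inequality, $\mathbb P(E^c)\le2^{n+1}J^{-1/5}$. Let stars denote an independent copy of the latent signs. On $E\cap E^*$,
$$\int DD^*\le1+\int\ell\ell^*+3\cdot16^nJ^{-6/5}.$$
The subprobability density $f=\mathbb E[1_ED^{\otimes m}]$ therefore satisfies
$$\int f^2\le\exp\big(3m16^nJ^{-6/5}\big)\,\mathbb E\Big[1_{E^*}\exp\Big(m\sum_Ih^{2|I|}v_Iv_I^*\Big)\Big].\tag{B.2}$$

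Given the starred signs, the last exponent is a sum of $2J$ independent copies of
$$y=\frac mJ\sum_Ih^{2|I|}v^*_I\prod_{i\in I}W_{i1}.$$
This variable is centered, and $|y|\le1$ on $E^*$ if $m\ge C^n$ with $C$ large. Hence, conditionally, $\mathbb Ee^y\le\exp(\mathbb Ey^2)$.

Put $G_I=\sqrt{J/2}\,v_I^*$, a standardized sum of independent signs, and $\varepsilon=\sum_Ih^{4|I|}\le e^{nh^4}-1$. For small $\varepsilon$, the expectation in (B.2) is at most
$$\mathbb E\exp\Big(\frac{4m^2}{J^2}\sum_Ih^{4|I|}G_I^2\Big)\le\max_I\mathbb E\exp\Big(\frac{4m^2\varepsilon}{J^2}G_I^2\Big)\le\Big(1-\frac{8m^2\varepsilon}{J^2}\Big)^{-1/2}.$$
The first inequality is convexity, and the second holds because $G_I$ is 1-sub-Gaussian.

The ratio $m/J$ is bounded. Choose $h\asymp n^{-1/4}$ with $nh^4$ sufficiently small, and take $C$ large. Then $\mathbb P(E^c)$ and $\int(f-1)^2=\int f^2-1+2\mathbb P(E^c)$ are as small as required. ∎

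### Proof of Theorem 4.2(2)

Here we use so many hidden patterns that none is seen twice, an idea used by Rubinfeld and Servedio (2009). Let
$$J=(mn)^3,\qquad\Lambda=\frac{\kappa m}{2\log(J+1)}.$$
If $m\ge C\log n$ with $C$ large, then $\Lambda\ge1/\kappa$. The latent variables $N_1,\dots,N_J$ are i.i.d. Poisson$(\Lambda/J)$. The prior chooses i.i.d. $r_{pj}\in\{-1,0,1\}$, with probability $1/(2\Lambda)$ for each nonzero value. Put
$$k_p=\sum_jN_j|r_{pj}|,\qquad\xi_p=1\{k_p=1\}\sum_jN_jr_{pj},\qquad t_p=(k_p\wedge2)-c_0,$$
where $c_0=\mathbb E[\mathrm{Poisson}(1)\wedge2]$.

Raising one $N_j$ by one either leaves $(t_p,\xi_p)$ unchanged, or raises $t_p$ by one and changes $\xi_p$ by one. So $t_p\pm\xi_p$ are increasing.

Let $\mathcal C$ be the set of values of $\xi$ with $\sum_jN_j\le2\Lambda$. Then $|\mathcal C|\le(J+1)^{2\Lambda}=e^{\kappa m}$ and $\mathbb P(\xi\notin\mathcal C)\le1/\Lambda\le\kappa$. Given $(r_{pj})$, we have $\mathbb E\xi_p^2=y_pe^{-y_p}$ and $\mathbb E\xi_p=z_pe^{-y_p}$, where
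$$y_p=\frac\Lambda J\sum_j|r_{pj}|,\qquad z_p=\frac\Lambda J\sum_jr_{pj}.$$
Under the prior, these have means 1 and 0, and variances at most $\Lambda/J$. With probability $1-O(1/m)$, all are within $\kappa$ of their means. Lemma B.1 then gives $\Delta(P)\ge ch$.

Each observation can be generated by drawing a Poisson$(\Lambda)$ number $T$ of uniform labels from $\{1,\dots,J\}$. The probability that any label occurs twice in the whole sample is at most $n^2\Lambda^2/J\le1/m$. At this cost in total variation, we may give every draw a fresh column $(r_{pj})_p$.

The observations then become i.i.d. Given $T$, the signs average out, and the coordinates are independent with density $1+h\vartheta(T)s$, where
$$\vartheta(T)=\mathbb E[\mathrm{Bin}(T,1/\Lambda)\wedge2\mid T]-c_0.$$
We have $\mathbb E\vartheta=0$ and $|\vartheta|\le2$, and $\vartheta$ is $(1/\Lambda)$-Lipschitz. It follows that $\mathbb E|\vartheta|^k\le(Ck/\Lambda)^{k/2}$ for all $k\ge2$. For $k\le\Lambda$, this uses the Poisson moment bound $\mathbb E|T-\Lambda|^k\le(Ck\Lambda)^{k/2}$. For $k>\Lambda$, it uses boundedness.

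The $\chi^2$ divergence of one observation from $\lambda^m$ is therefore
$$\sum_{k=2}^m\binom mkh^{2k}(\mathbb E\vartheta^k)^2\le\sum_{k\ge2}\Big(\frac{Cmh^2}\Lambda\Big)^k.$$
Choose $h$ so that $mh^2/\Lambda$ is a sufficiently small multiple of $n^{-1/2}$. The divergence for $n$ observations is then as small as required, and $h\asymp n^{-1/4}(\log mn)^{-1/2}$. ∎

### Proof of Theorem 4.2(3)

Use the prior and the $\xi_p$ of part (1), but replace (B.1) by $1+\xi_p(2x-1)/4$. The marginals are uniform, and for $x\in(0,1)^m$,
$$\frac{P(\mathbf X>x)}{\prod_p(1-x_p)}=\mathbb E\prod_p\Big(1+\frac{\xi_px_p}4\Big),\qquad\frac{P(\mathbf X\le x)}{\prod_px_p}=\mathbb E\prod_p\Big(1-\frac{\xi_p(1-x_p)}4\Big).$$
Each $\mathbb E\prod_{p\in S}\xi_p$ is 0 or 1. It is 0 when $|S|$ is odd, as one sees by reversing all the $W_a$. Both ratios are thus at least 1, so $P\in\mathcal O_m$.

The function $\varphi$ of Lemma B.1, with $2x-1$ in place of $\psi$, gives $\Delta(P)\ge(1/12-\sqrt{2\kappa})/2>1/30$. The second moment bound (B.2) holds with $\ell=0$, so its last factor may be replaced by 1. ∎

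### Proof of Theorem 4.2(4)

We use a random matching, as in Daskalakis, Dikkala and Kamath (2019). Let $r=\lfloor m/2\rfloor$ and $0<\rho\le n^{-1/2}$. For a uniform permutation $\pi$ of $\{1,\dots,r\}$, consider the density on $[0,1]^m$
$$f_\pi(x)=\prod_{p\le r}\big(1+\rho\,s(x_p)s(x_{r+\pi(p)})\big).$$
It is MTP$_2$ with uniform marginals. The 1-Lipschitz function $2\sum_{p\le r}(x_p-\frac12)(x_{r+\pi(p)}-\frac12)$ shows that $\Delta\ge r\rho/(8m)\ge\rho/24$.

If $\pi^{-1}\pi'$ has $C_j$ cycles of length $j$, then $\int f_\pi f_{\pi'}=\prod_j(1+\rho^{2j})^{C_j}$. For a uniform permutation, counting the choices of cycles gives $\mathbb E\prod_j\binom{C_j}{k_j}\le\prod_j(j^{k_j}k_j!)^{-1}$. With $z_j=(1+\rho^{2j})^n$, the mixture therefore satisfies
$$1+\chi^2=\mathbb E\prod_jz_j^{C_j}\le\exp\Big(\sum_j\frac{z_j-1}j\Big)\le\exp(Cn\rho^2).$$
Take $\rho$ to be a sufficiently small multiple of $n^{-1/2}$. ∎

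## References

Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *Proc. FOCS*.

Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. *IEEE Trans. Inform. Theory* 65.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.

Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

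Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3.

Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. *Biometrika* 104.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* 192.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Lebowitz, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.* 35.

Lee, D., Nadimpalli, S., Qiao, M. and Rubinfeld, R. (2026). Testing unate distributions. arXiv:2607.01573.

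Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* 46. arXiv:1501.01732.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.

Nelsen, R. B. (1992). On measures of association as measures of positive dependence. *Statist. Probab. Lett.* 14.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10.

Rubinfeld, R. and Servedio, R. A. (2009). Testing monotone high-dimensional distributions. *Random Structures Algorithms* 34.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Stat. Soc. Ser. B* 80.

Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.
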